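\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\re}{\mathbf{e}}
\newcommand{\ru}{\mathbf{u}}
\newcommand{\rv}{\mathbf{v}}
\newcommand{\rx}{\mathbf{x}}
\newcommand{\reps}{\boldsymbol{\varepsilon}}
\newcommand{\rxi}{\boldsymbol{\xi}}

\begin{document}

\title{A short proof of identification in multinomial choice models with latent special covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
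\maketitle

\begin{abstract}
Kashaev showed that a multinomial choice model with a random slope and a nonparametric random intercept is identified from bounded covariates. This paper gives a simpler proof. When the slope is normal, the probability of no purchase is analytic along rays, and one limit along one ray returns the parameters. This also removes one of the original assumptions. When the slope is nonparametric, its moments are read off the coefficients of an observed polynomial.
\end{abstract}

\section{Introduction}

This paper gives a short proof of the identification theorem of \citet{k18,k22} for multinomial choice with bounded covariates. In his model, good $y$ yields utility $z_y(\beta_0+\beta_1d+\re)+\reps_y$, and the analyst knows only the probability $p_0(d,z)$ that nothing is bought. The theorem first recovers the distribution of the latent slope $\beta_0+\beta_1d+\re$. It then uses the slope as a special covariate to recover the distribution of $\reps$. The second step is a direct use of bounded completeness, so the work lies in the first. There are two nonnested cases, and I prove both.

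In the first case, $\re$ is standard normal and $\reps$ is unrestricted. Kashaev derives a partial differential equation for $p_0$, divides it by $\partial_dp_0$, and differentiates again to isolate $\beta_1^2$. He then solves an ordinary differential equation to find when this fails, excludes its solutions by assumption, and obtains the sign of $\beta_1$ separately. I replace all of these steps by one formula: if $z^*$ has positive coordinates, then
\[
\beta_0+\beta_1d=-\Phi^{-1}\Big(\lim_{t\to\infty}p_0(d,tz^*)\Big),
\]
where $\Phi$ is the standard normal c.d.f. Large $t$ is never observed, but $p_0(d,tz^*)$ is analytic in $(d,t)$, so its values near $t=1$ determine the limit. The only tool is the analyticity of a Laplace transform. The original proof relies on that tool as well, through the completeness of the normal family.

In the second case, $\re$ is nonparametric and the support of $z$ contains zero. Kashaev combines derivatives in $z$ with limits of rescaled derivatives in $d$, solves for the parameters in stages, and finds the moments of $\re$ by recursion. I use only the derivatives in $z$. Each is a polynomial in $d$, and dividing it by its leading coefficient eliminates the distribution of $\reps$.

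The ingredients come from several literatures. Sending a covariate to infinity is the device of \citet{chamberlain} and \citet{heckman}. Analytic extrapolation is a known substitute for large support.\footnote{See, for example, \citet{ab} for selection models and \citet{gg} for random coefficients models.} The closest use of it is by \citet{iw}, who prove that mixed logit and mixed probit demand is real analytic. Their analyticity comes from the intercept. Here it comes from the slope, and the intercept may even be discrete. Derivatives at zero were used to recover moments of random coefficients by \citet{fkrb} and, with an unknown distribution of the intercept, by \citet{cfn} and \citet{ar}. Reading moments off a polynomial in a regressor is familiar from linear models \citep{bh}. My contribution is to show that these ideas reduce each case of the theorem to a few lines. I know of no earlier proof of the theorem other than Kashaev's.

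Section~\ref{sec:model} sets up the model. Sections~\ref{sec:np} and~\ref{sec:normal} state the two cases, and Section~\ref{sec:index} states the general form of the normal case. Section~\ref{sec:conclusion} closes with a remark on estimation. Appendix~\ref{app} has the proofs, which use no result from \citet{k18,k22}.

\section{Multinomial Choice}\label{sec:model}

An agent picks the best of the alternatives $0,1,\dots,J$. Alternative $0$ has utility zero and wins ties. The utility of good $y\neq0$ is\footnote{Bold letters are random. Kashaev also allows further covariates $\mathbf{w}$, on which $\beta_0$, $\beta_1$, and all distributions may depend. His assumptions and conclusions are conditional on $\mathbf{w}=w$, so I fix $w$ and omit it.}
\[
\mathbf{z}_y\rv+\reps_y,\qquad \rv=\beta_0+\beta_1\mathbf{d}+\re,\qquad \beta_1\neq0.
\]
The covariates $\rx=(\mathbf{d},\mathbf{z})$ are observed and have support $X\subseteq\R\times\R^J$. The scalar $\re$ and the vector $\reps$ are latent. Let $F$ be the joint c.d.f.\ of $\reps$, let $Z$ and $V$ be the supports of $\mathbf{z}$ and $\rv$, and let $D_z=\{d:(d,z)\in X\}$.

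\begin{assumption}[Data]\label{a:data}
The function $p_0(x)=\Pr(\mathbf{y}=0\mid\rx=x)$ is known on $X$.
\end{assumption}

\begin{assumption}[Exclusion Restrictions]\label{a:excl}
$\reps$, $\re$, and $\rx$ are mutually independent.
\end{assumption}

Under Assumption~\ref{a:excl},
\begin{equation}\label{eq:p}
p_0(d,z)=\E{F\big(-(\beta_0+\beta_1d+\re)z\big)}.
\end{equation}
I use \eqref{eq:p} to define $p_0$ outside $X$ too. A \emph{structure} consists of $\beta_0$, $\beta_1$, $F$, and the distribution of $\re$. An object is \emph{identified} if it is the same in any two structures that satisfy the maintained assumptions and give the same $p_0$ on $X$.

\section{Identification}

Propositions~\ref{p:np}, \ref{p:special}, and~\ref{p:normal} make up the theorem. They carry the same numbers as in \citet{k22}.

\subsection{Nonparametric Identification}\label{sec:np}

Fix a good $\bar y$ and an order $2\le\kappa\le\infty$. Let $\iota$ be the $\bar y$-th unit vector of $\R^J$ and put $f(s)=F(s\iota)$.

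\begin{assumption}\label{a:np}
\leavevmode
\begin{enumerate}
\item $\E{\re}=0$ and $\E{\re^2}=1$;
\item the derivatives of $f$ up to order $\kappa$ exist, are bounded, and are nonzero at $0$;
\item $X$ contains a neighborhood of some point $(d^*,0)$.
\end{enumerate}
\end{assumption}

\begin{proposition}\label{p:np}
Under Assumptions~\ref{a:data}--\ref{a:np}, $\beta_0$ and $\beta_1$ are identified. So is $\E{\re^l}$ for every $l\le\kappa$ for which this moment is assumed to exist.\footnote{The existence of the moments and $\kappa\ge2$ are implicit in the original statement, whose proof uses both. The result fails for $\kappa=1$. Let $J=1$, let $F$ be affine near zero, let $\re=\pm1$, and let $X$ be small. Then $p_0(d,z)=F(0)-F'(0)(\beta_0+\beta_1d)z$, which does not change when $\beta_0$, $\beta_1$, and $\reps$ are doubled.}
\end{proposition}

The idea is to measure the slope in the units of $d$, by putting $\ru=(\beta_0+\re)/\beta_1$. The $l$-th derivative of $p_0(d,t\iota)$ at $t=0$ is an unknown constant times $\E{(d+\ru)^l}$. This polynomial in $d$ has leading coefficient one, so the data reveal the constant.

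The passage from the slope to the intercept uses the following notion.

\begin{definition}[Bounded completeness]
The distributions $\{F_{\rv|\rx}(\cdot|x):x\in X'\}$ form a boundedly complete family if every bounded measurable $g$ with $\E{g(\rv)\mid\rx=x}=0$ for all $x\in X'$ satisfies $g(\rv)=0$ a.s.
\end{definition}

\begin{proposition}\label{p:special}
Let Assumptions~\ref{a:data} and~\ref{a:excl} hold and let $F_{\rv|\rx}$ be identified. Suppose that $\{F_{\rv|\rx}(\cdot|d,z):d\in D_z\}$ is boundedly complete for every $z$ in a set $Z'\subseteq Z$, and put $R=\{vz:v\in V,\ z\in Z'\}$. Then $F(-\rv z)$ is identified almost surely for every $z\in Z'$. In particular, $F$ is identified on the interior of the closure of $-R$, and on all of $-R$ if $F$ is assumed continuous.
\end{proposition}

Kashaev takes $Z'=Z$. The number $F(-r)$ is the probability of no purchase in a model with utilities $\mathbf{r}_y+\reps_y$, where $\mathbf{r}$ is observed and independent of $\reps$. The proposition thus supplies the data of that model, with $\mathbf{r}$ ranging over $R$. This is the sense in which the latent slope is a special covariate.\footnote{The original statement says that $F$ is identified over $R$. The sign in $-R$ comes from \eqref{eq:p} and is immaterial when $V=\R$. The statement also has to be read almost surely. Let $\re$ be normal and let $X$ be the product of an interval and $Z=[1,2]^2\cup\{(1,-1)\}$. The constant intercepts $(1,-1)$ and $(1,0)$ give the same $p_0$, but their c.d.f.s differ at $(1,-1)\in R$.} Together, the two propositions identify the whole structure.

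\begin{corollary}
Let Assumptions~\ref{a:data}--\ref{a:np} hold with $\kappa=\infty$. Suppose that $\re$ has moments of all orders, that they determine its distribution, and that the completeness condition of Proposition~\ref{p:special} holds with $R=\R^J$. Then $\beta_0$, $\beta_1$, and the distributions of $\re$ and $\reps$ are identified.
\end{corollary}

\subsection{Normal Taste Shock}\label{sec:normal}

\begin{assumption}\label{a:normal}
\leavevmode
\begin{enumerate}
\item $\re$ is standard normal;
\item the interior of $X$ contains a point $(d^*,z^*)$ with $z^*_y>0$ for $y=1,\dots,J$.
\end{enumerate}
\end{assumption}

Kashaev assumes in addition that $p_0$ is neither affine nor exponential in $d$. I do not need that condition.

\begin{proposition}\label{p:normal}
Under Assumptions~\ref{a:data}, \ref{a:excl}, and~\ref{a:normal},
\begin{enumerate}
\item $\beta_0$ and $\beta_1$ are identified;
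\item the conditions of Proposition~\ref{p:special} hold with $V=\R$ and $Z'=\{z\in Z: D_z\text{ has a limit point}\}$.
\end{enumerate}
\end{proposition}

In particular, $Z'=Z$ if $d$ varies over an interval at every $z$.\footnote{The original proof of (ii) uses such an interval, although the statement does not mention it. Some variation in $d$ is necessary, since a single normal distribution is not a complete family.} To see why (i) holds, scale up all the characteristics by a common factor $t$. For large $t$ the intercepts no longer matter, and the agent buys nothing exactly when her slope is negative. The model becomes a probit in $d$. Analyticity in $(d,t)$ carries this probit back to the bounded support.\footnote{It matters that $z$ moves along a ray, because $p_0$ need not be analytic in $z$. If $J=2$ and $\reps=(1,1)$, then $p_0(d,z)=\Phi(-\beta_0-\beta_1d-1/\min\{z_1,z_2\})$ for positive $z$.}

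\subsection{Several Indexes}\label{sec:index}

Kashaev also proves the normal case for general discrete outcome models, in which $n$ indexes enter unknown functions that need not be monotone or continuous.\footnote{This is Proposition~4.1 in \citet{k18} and Proposition~A.3 in \citet{k22}.} This form is not needed for multinomial choice, but it follows from the same tools. Here $d$, $z$, $\beta_0$, and $\beta_1$ lie in $\R^n$, and vectors are multiplied and divided coordinate by coordinate.

\begin{assumption}\label{a:index}
\leavevmode
\begin{enumerate}
\item For each outcome $y$ in a set $Y^*$, the probability
\[
\mu_y(d,z)=\E{h_y\big(z(\beta_0+\beta_1d+\re)\big)}
\]
is known on $X\subseteq\R^{2n}$, where $h_y:\R^n\to[0,1]$ is measurable, $\re\sim\mathrm{N}(0,I_n)$, and $\beta_1$ has no zero coordinate;
\item $X$ contains an open ball;
\item for each $i$, some $\mu_y$ takes different values at two points of $X$ that differ only in $d_i$ and whose common $z$ has no zero coordinate;
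\item for each $i$, the sign of $\beta_{1,i}$ or the sign of a nonzero $\beta_{0,i}$ is known.
\end{enumerate}
\end{assumption}

Condition (iii) asks only that $\mu_y$ be nonconstant in $d_i$, whereas Kashaev asks that it be neither affine nor exponential. His proof also takes every coordinate of $z$ to be nonzero.

\begin{proposition}\label{p:index}
Under Assumption~\ref{a:index}, $\beta_0$ and $\beta_1$ are identified, and every $h_y$, $y\in Y^*$, is identified Lebesgue almost everywhere.
\end{proposition}

A general $h_y$ has no limit at infinity. The proof therefore continues $\mu_y$ in the other direction, towards $z=0$, and differentiates there as in the nonparametric case.

\section{Conclusion}\label{sec:conclusion}

Both cases of Kashaev's theorem become simple at the ends of a ray in $z$. At infinity the intercept drops out, and at zero it enters each derivative only as a constant factor. The nonparametric case assumes that zero is observed, while normality makes both ends available from any open set. These arguments concern identification only. Analytic continuation is unstable, so they do not replace the local formulas on which \citet{k22} builds his estimator.

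\appendix
\section{Proofs}\label{app}

I use two textbook theorems. The identity theorem says that an analytic function on a connected open set is zero if it vanishes on a nonempty open subset or, for a function of one variable, on a set with a limit point in the domain. The uniqueness theorem for the Fourier transform says that an integrable function with zero transform is zero almost everywhere.

I begin with two classical lemmas, one for each case of the theorem.\footnote{The first lemma and the proof of Proposition~\ref{p:normal}(ii) are the standard arguments for exponential families. See \citet[Theorems~2.7.1 and~4.3.1]{lr}.} Let $\phi$ be the standard normal density.

\begin{lemma}\label{l:analytic}
Let $h:\R^n\to\R$ be bounded and measurable, let $\re\sim\mathrm{N}(0,I_n)$, and let $O$ be an open orthant of $\R^n$. Then $(b,z)\mapsto\E{h(z(b+\re))}$ is real analytic on $\R^n\times O$.
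\end{lemma}

\begin{proof}
Writing out the normal density of $z(b+\re)$ gives
\begin{equation}\label{eq:laplace}
\E{h(z(b+\re))}=L\Big(\frac bz,\frac1{2z^2}\Big)\prod_i\frac{\phi(b_i)}{|z_i|},
\qquad
L(\alpha,\gamma)=\int h(s)\exp\Big(\sum_i(\alpha_is_i-\gamma_is_i^2)\Big)ds.
\end{equation}
So it is enough to show that $L$ is analytic where all $\gamma_i>0$. Expand the integrand of $L(\alpha+a,\gamma+c)$ in powers of $(a,c)$. The absolute values of the terms sum to
\[
|h(s)|\exp\Big(\sum_i\big(\alpha_is_i+|a_is_i|-(\gamma_i-|c_i|)s_i^2\big)\Big),
\]
which is integrable for all complex $a$ and $c$ with $|c_i|<\gamma_i$. Hence the series can be integrated term by term.
\end{proof}

\begin{lemma}\label{l:zero}
Let $k:\R\to\R$ be bounded with bounded derivatives up to order $l$, and let $\E{|\rxi|^l}<\infty$. Then $t\mapsto\E{k(t\rxi)}$ is $l$ times differentiable, and its $l$-th derivative at $0$ is $k^{(l)}(0)\E{\rxi^l}$.
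\end{lemma}

\begin{proof}
For $j\le l$, the $j$-th derivative of $k(t\rxi)$ in $t$ is dominated by the integrable variable $|\rxi|^j\sup|k^{(j)}|$. So one can differentiate under the expectation.
\end{proof}

\subsection{Nonparametric Identification}

\begin{proof}[Proof of Proposition~\ref{p:np}]
Put $\ru=(\beta_0+\re)/\beta_1$, so that $p_0(d,t\iota)=\E{f(-\beta_1t(d+\ru))}$ by \eqref{eq:p}. If $1\le l\le\kappa$ and $\E{|\re|^l}<\infty$, then Lemma~\ref{l:zero} gives
\[
\partial_t^l\,p_0(d,t\iota)\big|_{t=0}=c_l\,\E{(d+\ru)^l},\qquad c_l=(-\beta_1)^lf^{(l)}(0)\neq0.
\]
This polynomial in $d$ is known near $d^*$. Hence its leading coefficient $c_l$, its constant term $c_l\E{\ru^l}$, and their ratio $\E{\ru^l}$ are identified. Since $f$ is nondecreasing, $\beta_1$ has the sign of $-c_1$. Now $\operatorname{Var}(\ru)=1/\beta_1^2$ gives $\beta_1$, $\E{\ru}=\beta_0/\beta_1$ gives $\beta_0$, and $\re=\beta_1\ru-\beta_0$ gives the moments of $\re$.
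\end{proof}

Monotonicity of $f$ was used only for the sign. With the sign assumed known, the same argument therefore proves the version for several indexes \citep[Proposition~A.2]{k22}: set all but one coordinate of $z$ to zero.

\begin{proof}[Proof of Proposition~\ref{p:special}]
This step is the same as in the original proof. Let $F$ and $\tilde F$ belong to two structures with the same $p_0$ on $X$, and hence with the same $F_{\rv|\rx}$. Fix $z\in Z'$ and put $g(v)=F(-vz)-\tilde F(-vz)$. By \eqref{eq:p}, $\E{g(\rv)\mid\rx=(d,z)}=0$ for all $d\in D_z$, so $g(\rv)=0$ a.s.

It follows that $F=\tilde F$ on a dense subset of $-R$. If both are continuous, they agree on $-R$. In general, every interior point of the closure of $-R$ can be approached from above, in all coordinates, by points of this dense subset. Right continuity then gives $F=\tilde F$ at that point.
\end{proof}

\subsection{Normal Taste Shock}

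\begin{proof}[Proof of Proposition~\ref{p:normal}]
(i) Apply Lemma~\ref{l:analytic} with $n=1$ and $h(s)=F(-sz^*)$. It shows that $(d,t)\mapsto p_0(d,tz^*)$ is analytic on $\R\times(0,\infty)$. This function is known near $(d^*,1)$, so by the identity theorem it is identified on all of $\R\times(0,\infty)$. As $t\to\infty$, $F(-tvz^*)$ tends to $1$ if $v<0$ and to $0$ if $v>0$. By \eqref{eq:p} and dominated convergence,
\[
\lim_{t\to\infty}p_0(d,tz^*)=\Pr(\beta_0+\beta_1d+\re<0)=\Phi(-\beta_0-\beta_1d).
\]
Taking $d=0$ and $d=1$ identifies $\beta_0$ and $\beta_1$.\footnote{If all coordinates of $z^*$ are negative, as \citet{k18} allows, the limit is $\Phi(\beta_0+\beta_1d)$ and the conclusion is the same.}

(ii) Given $\rx=(d,z)$, the slope is $\mathrm{N}(\beta_0+\beta_1d,1)$. So $V=\R$, and $F_{\rv|\rx}$ is identified by (i). Let $z\in Z'$ and let $g$ be bounded with $\E{g(\beta_0+\beta_1d+\re)}=0$ for all $d\in D_z$. By \eqref{eq:laplace} with $h=g$, the function
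\[
b\mapsto L(b,1/2)=\int g(s)\exp(bs-s^2/2)\,ds
\]
vanishes on $\beta_0+\beta_1D_z$, a set with a limit point. It is entire by the proof of Lemma~\ref{l:analytic}, so it is zero. On the imaginary axis it is the Fourier transform of $g(s)\exp(-s^2/2)$. Hence $g=0$ almost everywhere, and $g(\rv)=0$ a.s.
\end{proof}

\subsection{Several Indexes}

\begin{proof}[Proof of Proposition~\ref{p:index}]
Put $\ru=(\beta_0+\re)/\beta_1$ and $g_y(m)=h_y(\beta_1m)$, so that $\mu_y(m/z,z)=\E{g_y(m+z\ru)}$. Mark with tildes a second structure with the same data. Choose an open orthant $O$ such that $\R^n\times O$ meets the ball in $X$. By Lemma~\ref{l:analytic} and the identity theorem,
\begin{equation}\label{eq:equal}
\E{g_y(m+z\ru)}=\E{\tilde g_y(m+z\tilde\ru)}\qquad\text{for all }m\in\R^n,\ z\in O.
\end{equation}
Integrate \eqref{eq:equal} against a continuous function $\psi(m)$ with compact support. The left side becomes $\E{\int g_y(m)\psi(m-z\ru)\,dm}$, which tends to $\int g_y\psi$ as $z\to0$. Likewise the right side tends to $\int\tilde g_y\psi$. Thus $g_y=\tilde g_y$ almost everywhere, for every $y\in Y^*$.

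Fix $i$. Let $y$ and $z^\circ$ be the outcome and the common $z$ in Assumption~\ref{a:index}(iii), and put
\[
k(m)=\E{g_y(m+z^\circ\ru)}=\mu_y(m/z^\circ,z^\circ).
\]
As the convolution of a bounded function with a normal density, $k$ has bounded derivatives of all orders. Convolving \eqref{eq:equal} in $m$ with that density, and using $g_y=\tilde g_y$, gives
\[
\E{k(m+z\ru)}=\E{k(m+z\tilde\ru)}\qquad\text{for all }m\in\R^n,\ z\in O.
\]
Send every coordinate of $z$ but $z_i$ to zero, and take one-sided derivatives at $z_i=0$. By Lemma~\ref{l:zero},
\[
\partial_i^lk(m)\,\E{\ru_i^l}=\partial_i^lk(m)\,\E{\tilde\ru_i^l}\qquad\text{for all }m\text{ and }l=1,2.
\]
By Assumption~\ref{a:index}(iii), $k$ is nonconstant on some line parallel to the $i$-th axis. Being bounded, it is not affine on that line. So neither $\partial_ik$ nor $\partial_i^2k$ vanishes identically, and $\ru_i$ and $\tilde\ru_i$ have the same mean and variance. These are $\beta_{0,i}/\beta_{1,i}$ and $1/\beta_{1,i}^2$, and together with Assumption~\ref{a:index}(iv) they determine $\beta_{0,i}$ and $\beta_{1,i}$. This holds for every $i$, so $h_y(s)=g_y(s/\beta_1)$ is identified almost everywhere.
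\end{proof}

\end{document}
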